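\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{Change-point analysis of textual data:\\ the detection boundary under arbitrary within-document dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a change in word frequencies can be detected by a test that keeps its level under every form of dependence between the words of a document. Document lengths are arbitrary, and the vocabulary may be larger than the corpus. We construct a test with this guarantee in finite samples. When no document dominates and the change-point is allowed by cumulative-word trimming, the test is minimax optimal up to logarithmic factors. The squared detection radius is $\gamma(\gamma+\sqrt{V/m}+V/m)$, where $V$ is the vocabulary size, $m$ is an effective word count, and $\gamma$ solves one equation in the document lengths. For $N$ multinomial documents of length $n$, giving up the multinomial model in the calibration costs only a constant factor if and only if $n=O(N)$, whatever the vocabulary size. Beyond this threshold the cost is polynomial in $n/N$. For mixtures of $K$ topics, we find the exact order $\sqrt V/(Nn)+\sqrt K/N$ once $Nn\gtrsim V\log V$ and $N\gtrsim K\log V$, so that a document is worth at most $\sqrt{V/K}$ independent words.

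\medskip\noindent
\textbf{Keywords:} multivariate count data; minimax testing; word frequencies; e-values; topic models
\end{abstract}

\section{Introduction}

A basic question about a collection of dated documents is whether the use of words has changed over time. The answer depends on how much evidence a document carries. A text of a thousand words says more than a single word, but it need not say as much as a thousand independent words.

Count-based methods usually settle this by adopting a multinomial model. Change-point tests for multinomial sequences were developed in \cite{horvath,batsidis}, and for many categories in \cite{wang}. With two samples of order $M$ independent words from a vocabulary of size $V$, the smallest detectable $\ell_1$-distance is of order $\min(1,\Delta_0)$, where
\begin{equation}\label{eq:classical}
\Delta_0^2=\frac{\sqrt V}{M}+\frac{V}{M^{3/2}};
\end{equation}
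see \cite{chan,dgkpp}. The tests in \cite{cai,garg} let each document have its own probability vector. They keep the words independent given that vector, and they compare the realized group averages of the vectors. Their null hypothesis can therefore fail through random variation of topics alone.

Other methods describe documents by topic proportions \cite{bose}, sentence embeddings \cite{jia} or co-occurrence networks \cite{chen}. Closest to our problem is the work of Milo\v sevi\'c and Perovi\'c \cite{mp}. For a fixed set of keywords, they show that a CUSUM statistic trimmed by cumulative word counts has a null limit that does not depend on how the words are spread over time. In their simulations this calibration fails under Dirichlet mixtures of multinomials. They recommend resampling whole documents, note that this presumes a stable distribution of document lengths, and ask for procedures that deal better with dependence between words.

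Two difficulties thus remain. Calibration at the level of words needs a model for the text, while calibration by resampling needs documents of a common law. It is also unclear how much power must be lost when both assumptions are dropped and the whole vocabulary is followed.

We address both difficulties. Our null hypothesis says only that the documents are independent and have the same expected relative word frequencies. Under the alternative, the $i$th document has an effective length $e_i$, which is its actual length in the multinomial case. Let $m$ be the smaller of the effective word counts on the two sides of the change. Let $\gamma$ be the least number for which $\sum_i\min(\gamma,e_i\gamma^2)\ge1$ on both sides. Our main result, Theorem~\ref{thm:main}, shows that under trimming the squared detection radius is, up to logarithmic factors,
\begin{equation}\label{eq:R}
R(\gamma,m)=\gamma\Bigl(\gamma+\sqrt{V/m}+V/m\Bigr).
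\end{equation}
The logarithmic factors disappear if no document is very long. The word count $m$ determines how well the direction of a change can be learned. The number $\gamma$ determines how well that direction can be confirmed, and for this purpose a document counts for at most $1/\gamma$ words. For $N$ documents of length $n$, it follows that the rate \eqref{eq:classical} can be kept exactly when $n=O(N)$. We also obtain the exact rate for a class of topic models that contains the Dirichlet mixtures of \cite{mp}.

Several ingredients come from earlier work. Learning a score on one part of the data and evaluating it on another was shown to be rate-optimal for independent words in \cite{ghp}, and we use one proposition of that paper. The weighting of words follows \cite{dk,kbw}, and the evaluation step uses betting, as in \cite{wsr,shekhar}. Expression \eqref{eq:R} has the form found by Canonne, Jain, Kamath and Li \cite{cjkl} for tolerant testing, where the words are independent and the null hypothesis allows a discrepancy $\gamma$; see also \cite{kania}. Our null hypothesis allows no discrepancy. We show that it nevertheless forces a tolerance, which is determined by the lengths, and that this is essentially the entire cost of arbitrary dependence. The lower bound combines rare contamination \cite{bahadur}, moment matching \cite{wuyang,cjkl} and frequent decoy words \cite{chan,dk}. Unequal lengths require a one-sided version of moment matching, in which long and short documents are treated together.

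Section~\ref{sec2} describes the test, and Section~\ref{sec3} proves its level and power. Section~\ref{sec4} gives the lower bound and the detection boundary. Topic models are treated in Section~\ref{sec5}.

\section{Proposed methodology}\label{sec2}

Documents are listed in order of arrival. They are assumed to be independent, and their lengths are regarded as fixed. We use the following notation:
\begin{itemize}
\item $V\ge2$ is the size of the vocabulary, and $\ell=\log(2V)$;
\item $N$ is the number of documents, $n_i\ge1$ is the length of the $i$th document, and $M=\sum_i n_i$;
\item $X_i\in\N_0^V$ is its word-count vector, $Y_i=X_i/n_i$, and $\pi_i=\E Y_i$;
\item $\|f\|_p^2=\sum_v p_vf_v^2$ for $f\in\R^V$ and a probability vector $p$;
\item $\alpha,\beta>0$ are the two error probabilities, with $\alpha+\beta<1$, and $\varepsilon\in(0,1/2)$ is a trimming fraction;
\item $c$, $C$ and the constants implied by $\asymp$ are positive, depend only on $\alpha,\beta,\varepsilon$, and may change from line to line.
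\end{itemize}

The null hypothesis is
\[
H_0:\quad \pi_1=\dots=\pi_N .
\]
The law of each document is otherwise arbitrary and may vary with $i$. A test has level $\alpha$ if its rejection probability is at most $\alpha$ under all these laws. Under the alternative, $\pi_i=p$ for $i\le\tau$ and $\pi_i=q$ for $i>\tau$. The size of the change is $\Delta=\|p-q\|_1$.

To describe power, we say that the $i$th document has \emph{effective length} $e_i\in[1,n_i]$ if
\begin{equation}\label{eq:eff}
\log\E\exp\bigl(e_i\langle f,Y_i-\pi_i\rangle\bigr)\le e_i\|f\|_{\pi_i}^2
\qquad\text{whenever }\|f\|_\infty\le\tfrac12 .
\end{equation}
By Jensen's inequality, \eqref{eq:eff} remains true when $e_i$ is decreased. Every document has effective length $1$, and a multinomial document has effective length $n_i$. One may also take $\min(n_i,a)/4$ for a Dirichlet--multinomial document with total concentration $a$, and $n_i/(h+1)$ for $h$-dependent text, when these numbers exceed $1$. These facts are checked in Appendix~\ref{appA}. Condition \eqref{eq:eff} is never assumed under $H_0$.

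Given a profile $e=(e_1,\dots,e_N)$ and a set $I$ of documents, put
\[
e(I)=\sum_{i\in I}e_i,\qquad
\overline Y(I)=\frac1{e(I)}\sum_{i\in I}e_iY_i,\qquad
\Psi_I(\gamma,\ell)=\sum_{i\in I}\min\Bigl(\frac\gamma\ell,\;e_i\gamma^2\Bigr).
\]
A \emph{tuning} consists of a profile, two disjoint sets $I_1,I_2$, and numbers $m\ge1$ and $\gamma\in(0,1]$. It is \emph{admissible} at a threshold $L\ge4$ if
\begin{equation}\label{eq:adm}
e(I_h)-\max_{i\in I_h}e_i\ge m
\quad\text{and}\quad
\Psi_{I_h}(\gamma,\ell)\ge L,\qquad h=1,2.
\end{equation}
Algorithm~\ref{alg} defines the statistic $W$ for an admissible tuning. The constant $C_0$ is fixed in Theorem~\ref{thm:power}, and Corollary~\ref{cor:adapt} removes the need to choose a tuning.

\begin{algorithm}[h]
\caption{The statistic $W$}\label{alg}
\begin{algorithmic}[1]
\State For $h=1,2$, sort $I_h$ by decreasing $e_i$ and deal its elements cyclically into three parts $I_h^1,I_h^2,I_h^3$.
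\State Put $s=\min(V,m)$, $\sigma=\sqrt{s/m}$, $t=C_0\ell(\gamma+\sigma)$ and $\lambda_i=\frac18\min(1,\ell e_i\gamma)$.
\State From the first two parts, compute
\[
w_v=\frac{\overline Y_v(I_1^1)+\overline Y_v(I_2^1)}2+\frac1s,
\qquad d=\overline Y(I_1^2)-\overline Y(I_2^2).
\]
\State Let the score $f_v$ be $d_v/(tw_v)$ clipped to $[-1,1]$, and put $Z_i=\langle f,Y_i\rangle$.
\State Return
\[
W=\inf_{\mu\in[-1,1]}\frac12\Biggl[\prod_{i\in I_1^3}\bigl(1+\lambda_i(Z_i-\mu)\bigr)+\prod_{i\in I_2^3}\bigl(1-\lambda_i(Z_i-\mu)\bigr)\Biggr].
\]
\end{algorithmic}
\end{algorithm}

Against multinomial alternatives we also use an \emph{indicator version}, whose score is that of \cite{ghp}. In it $e_i=n_i$, and $\ell$ is replaced by $1$ in \eqref{eq:adm} and in $\lambda_i$. Put $m'=\frac12\min_h e(I_h^2)$. From each of $I_1^2$ and $I_2^2$, draw an independent Poisson$(m')$ number of words without replacement. Set $f_v=1$ if the word $v$ is more frequent in the first sample and $f_v=0$ if it is less frequent, breaking ties by fair coins. If there are too few words to draw, set $f=0$. The statistic $W$ is then computed as before.

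\section{Finite-sample results}\label{sec3}

We begin with the level, which does not depend on the profile being correct.

\begin{theorem}\label{thm:level}
Under $H_0$, both versions satisfy $\E W\le1$. Hence $\PP(W\ge\exp L)\le\exp(-L)$.
\end{theorem}

\begin{proof}
The score $f$ is independent of the documents in $I_1^3\cup I_2^3$. Given $f$, the variables $Z_i$ of these documents are independent with common mean $\langle f,\pi_1\rangle\in[-1,1]$. At this value of $\mu$, both products have conditional expectation $1$. Since $W\ge0$, Markov's inequality applies.
\end{proof}

The next lemma reduces the study of power to two properties of the score.

\begin{lemma}\label{lem:bet}
Let the documents in $I_1^3$ and $I_2^3$ have means $p$ and $q$. Fix $f\in[-1,1]^V$ with $G=\langle f,p-q\rangle>0$, and numbers $\lambda_i\in[0,1/8]$. Suppose that, for $h=1,2$,
\[
\sum_{i\in I_h^3}\lambda_i^2\Var Z_i\le\frac G{16}\sum_{i\in I_h^3}\lambda_i
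\qquad\text{and}\qquad
G\sum_{i\in I_h^3}\lambda_i\ge4\bigl(L+\log(8/\beta)\bigr).
\]
Then $\PP(W<\exp L)\le\beta/2$.
\end{lemma}

\begin{proof}
Let $\mu_*=\langle f,p+q\rangle/2$. The first product in $W$ decreases in $\mu$ and the second increases. It therefore suffices that both are at least $2\exp L$ at $\mu_*$. Write their factors at $\mu_*$ as $1+x_i$. Since $\lambda_iG\le1/4$,
\[
|x_i|\le\tfrac14,\qquad \E x_i=\lambda_iG/2,\qquad \E x_i^2\le\lambda_i^2\Var Z_i+\lambda_iG/16 .
\]
The inequality $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$ gives
\[
\E\prod_{i\in I_h^3}(1+x_i)^{-1}\le\exp\Bigl(-\frac G4\sum_{i\in I_h^3}\lambda_i\Bigr)\le\frac\beta8\exp(-L).
\]
By Markov's inequality, each product is below $2\exp L$ with probability at most $\beta/4$.
\end{proof}

\begin{theorem}\label{thm:power}
There are constants $C_0,C_1$, depending only on $\beta$, with the following property. Consider a tuning that is admissible at $L$. Suppose that the documents in $I_1$ and $I_2$ have means $p$ and $q$ and effective lengths $e_i$, and that
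\[
\|p-q\|_1^2\ge C_1R(\gamma,m).
\]
Then $\PP(W\ge\exp L)\ge1-\beta$. For multinomial documents, the same holds for the indicator version.
\end{theorem}

\begin{proof}
In this proof, $c$ and $C$ depend only on $\beta$, and not on $C_0$ or $C_1$. Write
\[
\delta=p-q,\qquad \pi=\frac{p+q}2,\qquad \xi=d-\delta,\qquad u=\gamma+\sigma,\qquad \kappa=1+\ell\sigma^2 .
\]

\emph{Step 1: the sizes of the parts.}
When a decreasing sequence is dealt cyclically, the sums of the three parts are decreasing. The $j$th sum is at least a third of what remains after the $j-1$ largest terms are deleted. Each term of $\Psi$ is at most $1$, so \eqref{eq:adm} gives
\begin{equation}\label{eq:parts}
e(I_h^1)\ge e(I_h^2)\ge\frac m3,\qquad \Psi_{I_h^3}(\gamma,\ell)\ge\frac{L-2}3\ge\frac L6 .
\end{equation}
Since $e_i\ge1$, we have $\Psi_I(\gamma,\ell)\le e(I)\min(\gamma^2,\gamma/\ell)$. Therefore
\begin{equation}\label{eq:parts2}
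1/e(I_h^2)\le1/e(I_h^3)\le\tfrac32\min(\gamma^2,\gamma/\ell).
\end{equation}

\emph{Step 2: concentration.}
For any set $I$, let $\bar\pi=\E\overline Y(I)$. Adding \eqref{eq:eff} over $I$ shows that $\overline Y(I)$ satisfies \eqref{eq:eff} with $e(I)$ and $\bar\pi$ in place of $e_i$ and $\pi_i$. Expansion at $f=0$ and Chernoff's bound give, for $g\in\R^V$ and $x>0$,
\begin{equation}\label{eq:conc}
\Var\langle g,\overline Y(I)\rangle\le\frac{2\|g\|_{\bar\pi}^2}{e(I)},
\qquad
\PP\Biggl(|\overline Y_v(I)-\bar\pi_v|>2\sqrt{\frac{\bar\pi_vx}{e(I)}}+\frac{4x}{e(I)}\Biggr)\le2\exp(-x).
\end{equation}
By a union bound, with probability at least $1-\beta/8$,
\[
|\xi_v|+|w_v-1/s-\pi_v|\le C\bigl(\sqrt{\pi_v\ell/m}+\ell/m\bigr)\quad\text{for all }v .
\]
On this event $\pi_v\le2w_v+C\ell/m$. Since $1/m\le\sigma^2w_v$, $\sigma\le1$ and $\kappa\le2\ell$, we obtain, for large $C_0$,
\begin{equation}\label{eq:good}
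\pi_v\le C\kappa w_v,\qquad |\xi_v|\le C\ell\sigma w_v\le tw_v/4\qquad\text{for all }v .
\end{equation}

\emph{Step 3: the mean of the score.}
Let $J=\{v:|\delta_v|\le tw_v/2\}$ and
\[
S=\sum_{v\in J}\frac{\delta_v^2}{w_v}+t\sum_{v\notin J}|\delta_v| .
\]
Both are functions of $w$, which is independent of $\xi$. Since $\sum_vw_v=1+V/s\le2V/s$, the Cauchy--Schwarz inequality gives
\[
S\ge\sum_v\frac{\delta_v^2}{w_v+|\delta_v|/t}\ge\frac{\Delta^2}{2V/s+\Delta/t}\ge\min\Bigl(\frac{\Delta^2s}{4V},\frac{\Delta t}2\Bigr).
\]
Considering the cases $V\le m$ and $V>m$ shows that $\gamma uV/s\le2R(\gamma,m)$. Moreover, $\Delta\ge\sqrt{C_1}\gamma$ and $t\ge u$. Thus
\begin{equation}\label{eq:S}
S\ge C_2\gamma u,\qquad C_2=\min\bigl(C_1/8,\sqrt{C_1}/2\bigr),
\end{equation}
and we may assume $C_2\ge1$.

Suppose that \eqref{eq:good} holds. For $v\in J$, no clipping occurs. For $v\notin J$, the score $f_v$ has the sign of $\delta_v$, and $|f_v|\ge1/4$. Hence $G=\langle f,\delta\rangle$ satisfies
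\[
tG\ge\frac S4+\sum_{v\in J}\frac{\delta_v\xi_v}{w_v}.
\]
Condition on any $w$ that satisfies the first inequality in \eqref{eq:good}. The last sum is centered. By \eqref{eq:parts2}, \eqref{eq:conc} and \eqref{eq:S}, its variance is at most
\[
C\kappa S\min(\gamma^2,\gamma/\ell)\le C\gamma uS\le CS^2/C_2 .
\]
For large $C_1$, Chebyshev's inequality shows that, outside a further event of probability $\beta/8$,
\begin{equation}\label{eq:G}
G\ge S/(8t).
\end{equation}

\emph{Step 4: the variance of the score.}
By \eqref{eq:conc} and Chebyshev's inequality, $\PP(w_v<\pi_v/2)\le C/(m\pi_v)$. Since $\pi_v/w_v\le s\pi_v$ always holds,
\[
\E(\pi_v/w_v)^2\le2s\pi_v+Cs^2\pi_v/m\le Cs\pi_v .
\]
Also $\E\xi_v^2\le C\pi_v/m$. By independence and Markov's inequality, $\sum_v\pi_v\xi_v^2/w_v^2\le C\sigma^2$ outside an event of probability $\beta/8$. Now
\[
t|f_v|\le\min(|\delta_v|/w_v,t)+|\xi_v|/w_v,
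\qquad
\sum_vw_v\min(|\delta_v|/w_v,t)^2\le S .
\]
Together with \eqref{eq:good}, this gives $t^2\|f\|_\pi^2\le C(\kappa S+\sigma^2)$.

For a document in a third part, $\Var(Z_i\mid f)\le4\|f\|_\pi^2/e_i$ and $\lambda_i/e_i\le\min(1,\ell\gamma)$. Furthermore, $\min(1,\ell\gamma)\kappa\le\ell u$, and $\ell\gamma\sigma^2\le\ell uS$ by \eqref{eq:S}. Consequently,
\[
\lambda_i\Var(Z_i\mid f)\le\frac{C\ell uS}{t^2}=\frac{CS}{C_0t}\le\frac G{16}
\]
for large $C_0$. This fixes $C_0$.

\emph{Step 5: conclusion.}
By \eqref{eq:parts}, \eqref{eq:S} and \eqref{eq:G},
\[
G\sum_{i\in I_h^3}\lambda_i\ge\frac{C_2}{64C_0}\Psi_{I_h^3}(\gamma,\ell)\ge\frac{C_2L}{384C_0}.
\]
For large $C_1$, Lemma~\ref{lem:bet} applies conditionally on the first two parts. The total probability of failure is at most $3\beta/8+\beta/2$.

\emph{The indicator version.}
We use \cite[Proposition 2]{ghp}, with the two-sample complexity of \cite[Theorem 1.2]{dgkpp} and error probability $\beta/4$. It states the following. For independent samples of Poisson$(m')$ sizes from $p$ and $q$, with $m'\ge C(\sqrt V/\Delta^2+V^{2/3}/\Delta^{4/3})$, the indicator score satisfies
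\[
G\ge c\Delta^2\min\bigl(m'/V,\sqrt{m'/V},1/\Delta\bigr)
\]
with probability at least $1-\beta/4$.

Step 1 gives $m'\ge m/6$ and $m'\ge1/(3\gamma^2)$. Hence $\Delta^2\ge cC_1(\sqrt V/m'+V/m'^{3/2})$, and the sample-size condition holds for large $C_1$. Each Poisson size exceeds the number of available words with probability at most $1/m'\le12/C_1$. Thus $G\ge c\sqrt{C_1}\gamma$ with probability at least $1-\beta/2$. Finally, $\lambda_i\Var(Z_i\mid f)\le\lambda_i/n_i\le\gamma/8$ and $\gamma\sum_{i\in I_h^3}\lambda_i\ge L/48$. Lemma~\ref{lem:bet} again applies for large $C_1$.
\end{proof}

\begin{corollary}[Unknown location and dependence]\label{cor:adapt}
Let $\mathcal E$ be a finite list of profiles. Put $Q=|\mathcal E|(1+\log_2M)^2$ and $L=\max(4,\log(Q/\alpha))$. For every $e\in\mathcal E$ and all powers of two $m,1/\gamma\in[1,M]$, let $I_1$ be the shortest initial block and $I_2$ the shortest final block satisfying \eqref{eq:adm}. Keep the tuning if these blocks exist and are disjoint. Reject $H_0$ if $W\ge\exp L$ for some retained tuning.

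This test has level $\alpha$. Its power against a change at any $\tau$ is at least $1-\beta$ if the documents have effective lengths $e\in\mathcal E$ and the two segments satisfy \eqref{eq:adm} for some $m\ge1$ and $\gamma\le1$ with $\Delta^2\ge4C_1R(\gamma,m)$.
\end{corollary}

\begin{proof}
There are at most $Q$ tunings, so the level follows from Theorem~\ref{thm:level}. Condition \eqref{eq:adm} forces $m\le M$ and $\gamma^{-2}\le M$. Round $m$ down and $\gamma$ up to powers of two. This preserves \eqref{eq:adm} and multiplies $R$ by at most $4$. The corresponding blocks lie on opposite sides of $\tau$, so Theorem~\ref{thm:power} applies.
\end{proof}

\begin{remark}
The profiles $e_i=\max(1,\min(n_i/a,b))$, with $a,b$ powers of two in $[1,M]$, cover each of the models of Section~\ref{sec2} up to a factor of two. For this list, $L$ is of order $\log\log M$. Since $\Psi_I(L\gamma,\ell)\ge L\Psi_I(\gamma,\ell)$, not knowing the location or the profile multiplies the detectable $\Delta$ by at most $C\log\log M$.

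For several change-points, the test can be applied to every interval at level $\alpha/N^2$. With probability at least $1-\alpha$, all rejected intervals then contain a change, a guarantee of the type studied in \cite{fryzlewicz}.
\end{remark}

\section{Detection boundary}\label{sec4}

Fix $\tau$ and a profile $e$. In this section $I_1=\{1,\dots,\tau\}$ and $I_2=\{\tau+1,\dots,N\}$, and we define $m$ and $\gamma$ by
\begin{equation}\label{eq:gamma}
m=\min_{h=1,2}e(I_h),\qquad \min_{h=1,2}\;\sum_{i\in I_h}\min(\gamma,e_i\gamma^2)=1 .
\end{equation}
The second equation has a unique solution, and $m^{-1/2}\le\gamma\le1$.

The \emph{detection radius} $\Delta_*$ is the infimum of those $\Delta\le2$ for which some level-$\alpha$ test, possibly randomized, has power at least $1-\beta$ against every change at $\tau$ of size at least $\Delta$ with effective lengths $e$. If there is no such $\Delta$, we put $\Delta_*=2$. The \emph{multinomial detection radius} is defined in the same way, with $e_i=n_i$ and with power required only against multinomial documents. In both cases the level is required on the whole of $H_0$.

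The lower bound uses two laws with equal moments, one of which is nonnegative and has a small mean.

\begin{lemma}\label{lem:moments}
Let $k\ge1$ be an integer, $B>0$ and $0<x\le B/(2k^2)$. There are probability laws $\nu_0$ on $[0,B]$ and $\nu_1$ on $\{-x\}\cup[x,B]$ whose moments agree up to order $k+1$, and whose common mean is at most $5x^2k^2/B$.
\end{lemma}

\begin{proof}
Put $b=B/k^2\ge2x$ and consider the $k+3$ nodes
\[
-x<0<x<b<4b<\dots<k^2b .
\]
The divided-difference weights $\omega(y)=\prod_{y'\ne y}(y-y')^{-1}$ alternate in sign and annihilate all polynomials of degree at most $k+1$. Let $\nu_0$ be proportional to $|\omega|$ on the nodes where $\omega$ has the sign of $\omega(0)$. Let $\nu_1$ be proportional to $|\omega|$ on the other nodes. The two normalizing constants coincide, so the moments agree. For $1\le j\le k$,
\[
\left|\frac{\omega(bj^2)}{\omega(0)}\right|
=\frac{x^2}{b^2j^4-x^2}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}
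=\frac{x^2}{b^2j^4-x^2}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}
\le\frac{8x^2}{3b^2j^4}.
\]
The mean of $\nu_0$ is therefore at most $\frac{8x^2}{3b}\sum_jj^{-2}\le5x^2/b$.
\end{proof}

\begin{theorem}\label{thm:lower}
Put $\bar m=m$ if $V\le m$, and $\bar m=\max_he(I_h)$ otherwise. For all lengths, all profiles and all $\tau$,
\[
\Delta_*^2\ge c\min\Biggl\{1,\;\gamma^2+\frac{\gamma\bigl(\sqrt{V/\bar m}+V/\bar m\bigr)}{\log^2(2\gamma^2\bar m)}\Biggr\}.
\]
The same bound holds for the multinomial detection radius, even if the level is required only when every document is a mixture of at most two multinomials.
\end{theorem}

\begin{proof}
\emph{Step 1: hiding a change in long documents.}
Divide the $i$th document into at most $3e_i$ blocks of length at most $\lfloor n_i/e_i\rfloor$. For each block, draw one word from $p$ independently and repeat it throughout the block. Call the resulting law $D_i(p)$. It has mean $p$ and effective length $e_i$ (Appendix~\ref{appA}), and it is multinomial if $e_i=n_i$.

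Let $I$ be a segment that attains the second minimum in \eqref{eq:gamma}, and let $I'$ be the other segment. Call a document of $I$ \emph{long} if $e_i>1/\gamma$, and \emph{short} otherwise. There are at most $1/\gamma$ long documents, and the short ones have total effective length at most $1/\gamma^2$.

Suppose that two probability vectors satisfy $\pi\ge(1-\eta)\tilde p$ coordinatewise. Then $\pi=(1-\eta)\tilde p+\eta r$ for a probability vector $r$. Give each long document the law $(1-\eta)D_i(\tilde p)+\eta D_i(r)$, and every other document the law $D_i(\pi)$. This corpus satisfies $H_0$. It follows that:
\begin{quote}
$(\ast)$ The corpus with laws $D_i(\tilde p)$ for the long documents and $D_i(\pi)$ for all others is within total variation distance $\eta/\gamma$ of $H_0$.
\end{quote}

\emph{Step 2: the term $\gamma^2$.}
Let $\eta=c_0\gamma$, where the small constant $c_0$ is chosen last. Use two words, with $\pi=(\frac12,\frac12)$ and $\tilde p=(\frac{1+\eta}2,\frac{1-\eta}2)$. Consider the alternative with $\tilde p$ on $I$ and $\pi$ on $I'$. It differs from the corpus in $(\ast)$ only in the short documents. These use at most $3/\gamma^2$ independent words, each contributing Kullback--Leibler divergence at most $\eta^2$. By Pinsker's inequality, the alternative is within $3c_0$ of $H_0$. If $3c_0<1-\alpha-\beta$, then $\Delta_*\ge\eta$.

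Since $\gamma^2\bar m\ge1$, this proves the theorem when $V$ is at most any fixed constant $V_0$. From now on $V>V_0$.

\emph{Step 3: the two priors.}
Let $A$ be a large constant, $V'=V-1$, and
\[
\lambda=\frac{A\bar m}{V'},\qquad a=\max(\lambda,1),\qquad B=\frac{\sqrt a}\lambda,\qquad
\rho=\frac1{\gamma^2\bar m}\le1,\qquad k=\lceil\log_2(2/\rho)\rceil .
\]
Then $B\ge c(\sqrt{V/\bar m}+V/\bar m)/A$. Define $x>0$ by $x^2=\min(1,\eta B/(5k^2))$. It remains to show that $\Delta_*\ge cx$. If $x>B/(2k^2)$, then $x<\eta$ and Step 2 suffices. Otherwise take $\nu_0,\nu_1$ from Lemma~\ref{lem:moments}. Under $\nu_0$, and hence also under $\nu_1$,
\begin{equation}\label{eq:two}
0\le\E g\le\eta,\qquad \E g^2\le B\eta .
\end{equation}

We construct random nonnegative vectors $\mu,\mu'$ indexed by $0,\dots,V'$. Put $\mu_0=\mu_0'=1$. Independently, each $v\ge1$ is a \emph{decoy} with probability $\lambda/(2a)$, in which case $\mu_v=\mu_v'=a/(\lambda V')$. Otherwise
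\[
\mu_v=1/V',\qquad \mu_v'=(1\pm g_v)/V',
\]
where $g_v\sim\nu_0$ under the null prior and $g_v\sim\nu_1$ under the alternative prior. Write $|\mu|=\sum_v\mu_v$, $p=\mu/|\mu|$ and $p'=\mu'/|\mu'|$. The sign, and the vector used in each law $D_i$, are as follows:
\begin{center}
\begin{tabular}{lclccc}
\hline
Case & Sign & Prior & Long documents & Short documents & $I'$\\
\hline
$e(I')\le\bar m$ & $+$ & null & $p$ & $p'$ & $p'$\\
 & & alternative & $p$ & $p$ & $p'$\\
$e(I')>\bar m$ & $-$ & null & $p'$ & $p$ & $p$\\
 & & alternative & $p'$ & $p'$ & $p$\\
\hline
\end{tabular}
\end{center}
In the first case $\mu'\ge0$ because $x\le1$. The second case occurs only if $V\le m=\bar m=e(I)$. Then $B\le1$, so again $\mu'\ge0$.

Under the null prior, $\mu'\ge\mu$ in the first case, so that $p'\ge(|\mu|/|\mu'|)p$. In the second case the roles are reversed. Since $|\mu|,|\mu'|\ge1$, statement $(\ast)$ applies with a contamination weight at most $\|\mu-\mu'\|_1$, whose mean is at most $\eta$. The law of the corpus under the null prior is thus within $c_0$ of a mixture of laws in $H_0$.

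Under the alternative prior, $\E|\mu|$ and $\E|\mu'|$ are at most $4$. Outside an event of probability $8/A+C/V_0$, both totals are at most $A$ and at least $V'/4$ of the words $v\ge1$ are not decoys. Using $|g_v|\ge x$, $|\mu|=1/p_0$ and $|\mu'|=1/p_0'$, we then obtain
\begin{equation}\label{eq:sep}
\frac x4\le\|\mu-\mu'\|_1\le|\mu|\,\|p-p'\|_1+|\mu|\,|\mu'|\,|p_0-p_0'|\le2A^2\|p-p'\|_1 .
\end{equation}

\emph{Step 4: reduction to Poisson counts.}
In either case the documents form three groups. The first uses $p'$ under both priors and needs at most $3\bar m$ independent words. The second consists of the short documents and needs at most $3\rho\bar m$ words. The third uses $p$ under both priors. If $V\le m$, then $a=\lambda$ and $p$ is deterministic, so this group can be simulated without data. Otherwise it needs at most $3\bar m$ words.

Let $\mu''\in\{\mu,\mu'\}$ be the vector used by the short documents. Suppose that for each $v$ we observe three conditionally independent Poisson counts with means
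\[
\lambda V'\mu_v',\qquad \rho\lambda V'\mu_v'',\qquad \lambda V'\mu_v .
\]
The three totals have means at least $A\bar m$, $A\rho\bar m$ and $A\bar m$, and $\rho\bar m\ge1$. They supply enough words except with probability $C/A$. Arranging the words in random order and filling the blocks is a single Markov kernel that reproduces the corpus, under either prior, up to total variation $C/A$.

After averaging over a prior, the triples of counts are independent across words. The triple of word $0$ has the same law under both priors. Let $Q_0$ and $Q_1$ be the two laws of the triple of any other word.

\emph{Step 5: the distance between $Q_0$ and $Q_1$.}
Let $Q_\circ$ be the law of the triple of a decoy, that is, the product of Poisson laws with means $a,\rho a,a$. Then $Q_0\ge\frac\lambda{2a}Q_\circ$. Let $L_{z_1,z_2,z_3}$ be the density, with respect to $Q_\circ$, of the product of Poisson laws with means $a+\sqrt az_1$, $\rho(a+\sqrt az_2)$ and $a+\sqrt az_3$. Direct summation gives
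\[
\int L_{z_1,z_2,z_3}L_{z_1',z_2',z_3'}\,dQ_\circ=\exp(z_1z_1'+\rho z_2z_2'+z_3z_3').
\]
Put $z_0=(\lambda-a)/\sqrt a\in[-1,0]$ and $z=z_0\pm g/B$, so that $|z|\le2$. A word that is not a decoy has density $L_{z,z,z_0}$ under the prior for which $\mu''=\mu'$, and density $L_{z,z_0,z_0}$ under the other. Write $\E'$ and $\E''$ for expectation over $g$ under these two priors, respectively. The decoy components cancel in $Q_0-Q_1$. Expanding the exponential therefore yields
\[
\chi^2(Q_1\|Q_0)\le\frac{2a}\lambda\exp(z_0^2)\sum_{j,l\ge0}\frac{\rho^l}{j!\,l!}D_{jl}^2,
\qquad D_{jl}=\E'z^{j+l}-z_0^l\,\E''z^j .
\]
By Taylor's formula and \eqref{eq:two}, under either prior,
\[
|\E z^j-z_0^j|\le\bigl(j+j^22^{j-3}\bigr)\eta/B\le4^j\eta/B .
\]
Hence $|D_{jl}|\le2\cdot4^{j+l}\eta/B$. The terms with $l\ge1$ sum to at most $C\rho\eta^2/B^2$. By moment matching, $D_{j0}=0$ for $j\le k+1$. The terms with $l=0$ therefore sum to at most $C2^{-k}\eta^2/B^2\le C\rho\eta^2/B^2$. Since $a/(\lambda B^2)=\lambda$,
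\[
V'\chi^2(Q_1\|Q_0)\le CV'\lambda\rho\eta^2=CAc_0^2 .
\]
By Pinsker's inequality, the two Poisson experiments are within $C\sqrt Ac_0$ in total variation.

Choose $A$ and $V_0$ large and then $c_0$ small, so that all the errors in Steps 3--5 add up to less than $1-\alpha-\beta$. By \eqref{eq:sep}, no level-$\alpha$ test has power $1-\beta$ against all changes of size at least $x/(8A^2)$. When $e_i=n_i$, all the alternatives used are multinomial, and all the null documents are mixtures of at most two multinomials.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
Let $m$ and $\gamma$ be given by \eqref{eq:gamma}. Suppose that no document carries more than half of the effective length of its segment. Suppose also that $m\ge\varepsilon\sum_ie_i$ or $V\le m$.
\begin{enumerate}
\item[(i)] The detection radius satisfies
\[
c\min\Bigl\{1,\frac{R(\gamma,m)}{\log^2(2\gamma^2m)}\Bigr\}\le\Delta_*^2\le C\min\bigl\{1,\ell^2R(\gamma,m)\bigr\}.
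\]
\item[(ii)] The multinomial detection radius satisfies the same inequalities without the factor $\ell^2$.
\item[(iii)] If $\max_ie_i\le\sqrt m/\ell$, then $\Delta_*^2\asymp\min\{1,\sqrt V/m+V/m^{3/2}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The assumptions give $m\le\bar m\le m/\varepsilon$, so the lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, let $L=\max(4,\log(1/\alpha))$. If $L\ell\gamma>1$, then (i) follows from $\Delta_*\le2$. Otherwise, the tuning with parameters $\max(1,m/2)$ and $L\ell\gamma$ is admissible, because $\Psi_I(L\ell\gamma,\ell)\ge L\Psi_I(\gamma,1)$. Theorems~\ref{thm:level} and~\ref{thm:power} then give (i). For (ii), argue in the same way with the indicator version and $L\gamma$ in place of $L\ell\gamma$. In (iii), $\gamma=m^{-1/2}$ and $\Psi_{I_h}(\gamma,\ell)=\Psi_{I_h}(\gamma,1)$. Hence $L\gamma$ can be used again, and the logarithm in the lower bound is $\log2$.
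\end{proof}

\begin{corollary}[Equal lengths]\label{cor:equal}
Let $n_i=n$ and $\varepsilon N\le\tau\le(1-\varepsilon)N$, and let $\Delta_0$ be given by \eqref{eq:classical}. The multinomial detection radius satisfies
\[
c\min\Biggl\{1,\;\Delta_0^2\,\frac{1+\sqrt{n/N}}{\log^2(2+n/N)}+\frac1{N^2}\Biggr\}
\le\Delta_*^2\le
C\Biggl\{\Delta_0^2\bigl(1+\sqrt{n/N}\bigr)+\frac1{N^2}\Biggr\},
\]
and the upper bound is attained by one test for all such $\tau$. In particular, along any sequence of problems with $\Delta_0\to0$,
\[
\Delta_*=O(\Delta_0)\quad\text{if and only if}\quad n=O(N).
\]
\end{corollary}

\begin{proof}
Here $m\asymp\bar m\asymp M$ and $\gamma\asymp M^{-1/2}+N^{-1}=M^{-1/2}(1+\sqrt{n/N})$. The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:main}(ii) to the first and the last $\lfloor\varepsilon N\rfloor$ documents; if $\lfloor\varepsilon N\rfloor<2$, the bound is trivial. The last assertion follows because $\sqrt y/\log^2(2+y)\to\infty$ as $y\to\infty$.
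\end{proof}

\begin{remark}
Rare documents can shift a mean by order $1/N$ without being observed, which explains the term $1/N^2$. That argument alone would show a loss only when $n\gg N\sqrt V$. Corollary~\ref{cor:equal} shows that the loss begins at $n\asymp N$ for every $V$. When $n/N\to\infty$ and $\Delta_0\to0$, any test that attains the rate \eqref{eq:classical} must exceed its level on some corpus of two-topic documents with constant expected word frequencies.
\end{remark}

\begin{remark}
If lengths drift, the loss can occur even though the topics of all documents have the same distribution. Let one segment consist of $N_1$ documents of length $n>N_1$, and the other of $N_1n$ documents of one word. In the proof of Theorem~\ref{thm:lower}, there are then no short documents. A single word from $\pi=(1-\eta)\tilde p+\eta r$ is a one-word document from the same mixture as the long ones. Thus the bound holds for this design even when the level is required only for independent, identically distributed topics. No modification of the document bootstrap can avoid it.
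\end{remark}

\section{Mixtures of topics}\label{sec5}

Condition \eqref{eq:eff} is governed by the direction in which a document varies most. In a topic model, it may allow only a bounded effective length, although the large variation is confined to a few directions. We now show that much more of each document can be used.

Let $n_i=n$. Suppose that, given independent random probability vectors $\theta_i$, the counts $X_i$ are independent $Mult(n,\theta_i)$, and that
\begin{equation}\label{eq:topic}
\theta_{iv}\le K\pi_{iv}\quad\text{almost surely, for all $i$ and $v$.}
\end{equation}
This holds for every mixture of topics in which each topic has expected weight at least $1/K$. In particular, it holds for the symmetric Dirichlet mixtures of $K$ topics studied in \cite{mp}. Let $\Delta_K$ be the detection radius when power is required against all changes within this class. The topics and their distribution are unknown, and the level is still required on the whole of $H_0$.

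\begin{theorem}\label{thm:topic}
Let $2\le K\le V$, $\varepsilon N\le\tau\le(1-\varepsilon)N$ and $N\ge C_3K\ell$, where $C_3$ is a large constant depending only on $\alpha,\beta,\varepsilon$. Put $s=\min(V,M)$ and $\kappa=1+\ell s/M$. Then a test that does not depend on $\tau$ gives
\[
\Delta_K^2\le C\kappa\Bigl(1+\frac VM\Bigr)\Bigl(\frac{\sqrt s}M+\frac{\sqrt K}N\Bigr).
\]
If $M\ge V\ell$, then
\[
\Delta_K^2\asymp\frac{\sqrt V}{Nn}+\frac{\sqrt K}N\asymp\frac{\sqrt V}{N\min\bigl(n,\sqrt{V/K}\bigr)},
\]
and the order is the same if the level is required only for identically distributed documents.
\end{theorem}

\begin{proof}
Put $S_0=\kappa(\sqrt s/M+\sqrt K/N)$. Run Algorithm~\ref{alg} on the first and the last $\lfloor\varepsilon N\rfloor$ documents, with $e_i=n$, with the present $s$, and with
\[
t=C_0\kappa,\qquad \lambda_i=\frac\kappa{8NS_0}\le\frac18 .
\]
Here $C_0$ is a new large constant, on which the constants $c,C$ below do not depend. The proof of Theorem~\ref{thm:level} is unchanged. Define $\delta$, $\pi$, $\xi$ and $G$ as before. Every part contains at least $cN$ documents.

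By \eqref{eq:topic}, the multiplicative Chernoff bound and $N\ge C_3K\ell$, the following holds with probability at least $1-\beta/16$: for every $v$, the average of $\theta_{iv}$ over each of the first and second parts lies between $1/2$ and $3/2$ times its mean. Apply \eqref{eq:conc} conditionally on the $\theta_i$. With probability at least $1-\beta/8$, we obtain
\[
\pi_v\le C\kappa w_v,\qquad |d_v|\le C(\pi_v+\ell/M)\le tw_v\qquad\text{for all }v .
\]
On this event there is no clipping, and $tf=(\delta+\xi)/w$, with division taken coordinatewise. From now on, condition on a value of $w$ that satisfies the first inequality. Put
\[
S=\sum_v\frac{\delta_v^2}{w_v}\ge\frac{\Delta^2}{1+V/s}.
\]
It suffices to obtain power $1-\beta$ when $S\ge C_4S_0$ for a large constant $C_4$.

The covariance matrix of $Y_i$ is bounded above by $\diag(\pi_i)$, and also by
\[
\Sigma_i=\diag(\pi_i)/n+\E\theta_i\theta_i^\top .
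\]
On the support of $\pi_i$, consider the matrix $\diag(\pi_i)^{-1/2}\,\E\theta_i\theta_i^\top\diag(\pi_i)^{-1/2}$. Its eigenvalues lie in $[0,1]$ by Jensen's inequality, and its trace is at most $K$ by \eqref{eq:topic}. Its Frobenius norm is therefore at most $\sqrt K$. Moreover, $\sum_v(\pi_v/w_v)^2\le C\kappa s$. Hence $H_i=\diag(w)^{-1/2}\Sigma_i\diag(w)^{-1/2}$ satisfies
\[
\|H_i\|_F\le C\kappa\bigl(\sqrt s/n+\sqrt K\bigr)=CNS_0 .
\]
Since $\xi$ is a difference of two centered averages of at least $cN$ independent documents,
\[
\Var\langle\delta/w,\xi\rangle\le\frac{C\kappa S}N\le CS_0S,
\qquad
\E\bigl[(\xi/w)^\top\Sigma_i(\xi/w)\bigr]\le\frac CN\max_j\operatorname{tr}(H_iH_j)\le CNS_0^2 .
\]
Apply Chebyshev's inequality to the first quantity and Markov's inequality to averages of the second. Outside a further event of probability $\beta/4$, we have $G\ge S/(2t)$ and, for $h=1,2$,
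\[
\frac1{|I_h^3|}\sum_{i\in I_h^3}\Var(Z_i\mid f)\le\frac{C(\kappa S+NS_0^2)}{t^2}\le\frac{CNS_0S}{t^2}.
\]
After multiplication by $\lambda_i$, the right-hand side is at most $CS/(C_0t)\le G/16$ for large $C_0$. Also $G\sum_{i\in I_h^3}\lambda_i\ge cC_4/C_0$. For large $C_4$, Lemma~\ref{lem:bet} with $L=\max(4,\log(1/\alpha))$ proves the upper bound. If $M\ge V\ell$, then $s=V$ and $\kappa\le2$.

For the lower bound we use Paninski's construction \cite{paninski}. Let $r$ be even, and let $u$ be the uniform law on $r$ labels. Give the two labels in each of $r/2$ pairs the probabilities $(1\pm x)/r$, with independent random signs. For $T$ independent observations, the $\chi^2$-divergence of this mixture from $u^{\otimes T}$ is at most
\[
\cosh(2Tx^2/r)^{r/2}-1\le\exp(T^2x^4/r)-1 .
\]
A change from $u$ to such a law therefore cannot be detected when $x^2=c\sqrt r/T\le1/4$.

First take the labels to be the words of multinomial documents, with $r=2\lfloor V/2\rfloor$ and $T=M$. This gives $\Delta_K^2\ge c\sqrt V/M$. Next take $r=2\lfloor K/2\rfloor$ and $T=N$, and identify the labels with $r$ words. Each document draws a single label $j$ and uses $\theta_i=(\mathbf 1_j+u)/2$, where $\mathbf 1_j$ is the point mass at $j$. On these words $\theta_{iv}\le3/4$ and $\pi_{iv}\ge3/(4r)$, so \eqref{eq:topic} holds. The change has size $x/2$ and cannot be detected even if the labels are revealed. Thus $\Delta_K^2\ge c\sqrt K/N$. In both constructions the null documents are identically distributed.
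\end{proof}

\begin{remark}
For a fixed set of keywords, the rate is $\Delta_K^2\asymp1/N$, and only the number of documents matters. For a large vocabulary and $n\le\sqrt{V/K}$, the rate is that of $M$ independent words, even though the words of a document may be strongly dependent. The test attains it without estimating the topics.
\end{remark}

\section{Concluding remarks and outlook}

We have constructed a change-point test for word frequencies whose level requires only independence between documents, and we have shown that its power is close to the best possible. For short documents, the effective word count is the right measure of textual information. For long documents, a second quantity is needed, namely the number $\gamma$ in \eqref{eq:gamma}. For multinomial documents of equal length, the two regimes meet where the length equals the number of documents.

Some questions remain open. For long documents, the bounds in Theorem~\ref{thm:main} differ by logarithmic factors. They may differ by more when the change-point lies outside the trimmed range and the vocabulary exceeds the effective size of the smaller segment. The constants have not been optimized, and we have not studied the test numerically. Theorem~\ref{thm:level} allows any bounded score learned from the first two parts, so scores built from word embeddings could be used without affecting the level. Serial dependence between documents would require a different argument.

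\begin{appendices}
\section{Effective lengths}\label{appA}

We drop the index $i$ and assume $\|f\|_\infty\le1/2$. For a single word $U$ with law $\pi$, the inequality $\exp x\le1+x+x^2$ for $|x|\le1/2$ gives
\begin{equation}\label{eq:one}
\log\E\exp\bigl(f_U-\langle f,\pi\rangle\bigr)\le\|f\|_\pi^2 .
\end{equation}

\emph{Arbitrary documents.} If $U$ is chosen uniformly from the document, then $\langle f,Y\rangle=\E(f_U\mid Y)$. Jensen's inequality and \eqref{eq:one} give \eqref{eq:eff} with $e=1$.

\emph{Block and multinomial documents.} Suppose that $\langle f,Y\rangle=\sum_jc_jf_{U_j}$, where the $U_j$ are independent with law $\pi$, $\sum_jc_j=1$ and $0\le c_j\le1/e$. By \eqref{eq:one}, the left-hand side of \eqref{eq:eff} is at most $\sum_je^2c_j^2\|f\|_\pi^2\le e\|f\|_\pi^2$.

\emph{$h$-dependent text.} The positions split into $h+1$ residue classes, each consisting of independent words $U_j$. Take $e=n/(h+1)$. H\"older's inequality and \eqref{eq:one} bound the left-hand side of \eqref{eq:eff} by $(h+1)^{-1}\sum_{j=1}^n\E f_{U_j}^2=e\|f\|_\pi^2$.

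\emph{Dirichlet--multinomial documents.} Let $\theta\sim Dir(a\pi)$, $e=\min(n,a)/4$ and $g_v=\frac na\bigl(\exp(ef_v/n)-1\bigr)$. Then $|g_v|\le\frac{9e}{8a}|f_v|\le\frac12$, and
\[
\E\bigl(\exp(e\langle f,Y\rangle)\mid\theta\bigr)\le\exp\bigl(a\langle g,\theta\rangle\bigr).
\]
Write $\theta=\Gamma/\sum_v\Gamma_v$, where the $\Gamma_v$ are independent gamma variables with shapes $a\pi_v$. Then $a\theta=\E(\Gamma\mid\theta)$, so Jensen's inequality gives
\[
\log\E\exp(e\langle f,Y\rangle)\le-a\sum_v\pi_v\log(1-g_v)\le a\sum_v\pi_v(g_v+g_v^2)
\le e\langle f,\pi\rangle+\Bigl(\frac{e^2}n+\frac{81e^2}{64a}\Bigr)\|f\|_\pi^2 .
\]
The last coefficient is at most $e$, which proves \eqref{eq:eff}.
\end{appendices}

\end{document}
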